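\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ph}{\varphi}

\begin{document}
\title[Deconvolution with misspecified errors]{Minimax density deconvolution with misspecified errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the density $g$ of $X$ from $n$ independent copies of $Z=X+\sigma\varepsilon$, when the law of $\varepsilon$ is only known to belong to a given class, so that $g$ is not identifiable. For a general class of error laws, we find the exact asymptotic minimax risk over Sobolev balls as $n\to\infty$ and $\sigma\to0$. The formula extends Pinsker's theorem, but linear estimators need not attain it. Two cases are worked out explicitly. When only the variance is known and the smoothness is at most two, it is minimax to deconvolve as if the errors took the two values $\pm\sigma$, whatever the relation between $n$ and $\sigma$. This rests on a sharp inequality for characteristic functions. When the errors are either Gaussian or Laplace, acting as if they were Gaussian is minimax up to an explicit critical sample size, and not beyond.
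\end{abstract}
\maketitle

\noindent{\bf Keywords.} {\small Density deconvolution. Misspecified errors. Partial identification. Exact minimax risk. Least favourable distribution. Characteristic function.}

\section{Introduction}

We observe $Z_1,\dots,Z_n$ in the convolution model
\begin{equation}\label{model}
Z_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
and we want to estimate the common density $g$ of the $X_i$'s. The noise level $\sigma$ is known. The law of the $\varepsilon_i$'s is only known to lie in a class $\cE$, for instance the class of all centered laws with unit variance, or the pair made of the Gaussian and Laplace laws.

When the error law is known, the problem is well understood: see Carroll and Hall~(1988) and Fan~(1991) for the rates, and Comte et al.~(2006) for adaptation. An unknown law can be handled if something restores identifiability. This may be a sample of errors (Neumann~(1997), Johannes~(2009)), a parametric noise smoother than the signal (Butucea and Matias~(2005)), or a signal with dependent components (Gassiat et al.~(2022)). Often none of these is available, and one deconvolves with a \emph{working} error law having the right variance.

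The advice on this practice is contradictory. In the simulations of Comte et al.~(2007), which are our starting point, a wrong law with the right variance does little harm, and for the larger samples it does less harm than ignoring the noise. These authors suggest choosing the Gaussian law rather than the Laplace law up to $n=1000$. Meister~(2004) shows that this very choice can make the risk diverge as $n\to\infty$, and favours the Laplace law. Carroll and Hall~(2004) build estimators from a few moments of the errors. Delaigle~(2008), who lets $\sigma\to0$ as $n\to\infty$, also recommends the Laplace law. These works analyse particular estimators. To our knowledge, the best risk attainable by an arbitrary estimator has not been determined.

Our aim is to compute this risk, with its exact constant, over Sobolev balls of smoothness $s$ and radius $L$. We reach the following conclusions.

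First, for a general class $\cE$, the minimax risk is given by a variational formula which depends on $n$ through the effective sample size $nL\sigma^{2s+1}$ (Theorem~\ref{main}). For one error law this is the formula of Pinsker~(1980), which Efromovich and Pinsker~(1982) carried over to density estimation. For several laws the working law must in general be chosen from the data.

Second, suppose that only the variance is known and that $s\le2$. Then the optimal working law is the two-point law on $\pm\sigma$ (Theorem~\ref{variance}). For large samples the minimax risk is equivalent to $L(2\sigma/\pi)^{2s}$, and an estimator with no tuning parameter attains it. For $s=2$, a projection estimator whose working law has the right variance then has a larger maximal risk than the one which ignores the noise.

Third, for Gaussian or Laplace errors, each of the two recommendations has its own range of validity (Theorem~\ref{GL}). Up to a critical sample size, the Gaussian choice is exactly minimax and the uncertainty costs nothing. For much larger samples the Laplace choice loses a factor four, while every procedure that is consistent under Gaussian errors loses in order of magnitude.

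Two ingredients have antecedents. Pairs of models with the same convolution appear in the lower bounds of Neumann~(1997). The worst-case design of \emph{linear} filters for an uncertain channel is classical in signal processing, see Kassam and Poor~(1985).

Section~2 gives the assumptions and the general theorem. Section~3 deals with the choice of the working law, and Section~4 discusses the scope of the results. All proofs are in the appendix.

\section{General framework and minimax results}

\subsection{Notations and assumptions}

We write $u^*(t)=\int e^{itx}u(x)dx$, with the same notation for measures, and $\|u\|^2=\int|u|^2$. For $s>0$ and $L>0$, let
$$|g|_s^2=\frac1{2\pi}\int|t|^{2s}|g^*(t)|^2dt,\qquad \cS(s,L)=\{g\mbox{ density}:\ |g|_s^2\le L\}.$$
Let $\cV$ be the set of centered laws on $\R$ with variance at most one. They need not have a density. We identify a law with its characteristic function $\ph$, and denote by $z(\ph)\in(0,\infty]$ the first positive zero of $\ph$. The set $\cV$ is compact for weak convergence, which is the locally uniform convergence of the $\ph$'s. Each $\ph\in\cV$ is $1$-Lipschitz and satisfies $|\ph(t)-1|\le t^2/2$.

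We always assume the following.
\begin{itemize}
\item[$(\mathbf A_1)$] The $X_i$'s are i.i.d.\ with density $g\in\cS(s,L)$. The $\varepsilon_i$'s are i.i.d., independent of the $X_i$'s, with law $\ph\in\cE$, where $\cE\subset\cV$.
\end{itemize}
The minimax risk, in which the infimum runs over all estimators, is
$$R_n(\cE)=\inf_{\hat g}\ \sup_{g\in\cS(s,L),\ \ph\in\cE}\E\|\hat g-g\|^2 .$$
For the general theorem we also need:
\begin{itemize}
\item[$(\mathbf A_2^\varepsilon)$] $\cE$ is closed, and $\sup_{\ph,\ph'\in\cE}|\ph(t)-\ph'(t)|=o(|t|^s)$ as $t\to0$.
\end{itemize}
If $s<2$, every closed class satisfies $(\mathbf A_2^\varepsilon)$. For larger $s$, it suffices that the laws share their moments up to order $\lfloor s\rfloor$ and have bounded absolute moments of the next order. No decay is imposed on $\ph$, and $\ph$ may vanish.

The pair $(s,\cE)$ is fixed, while $\sigma$ and $L$ may depend on $n$. We set $\lambda=L\sigma^{2s+1}$ and consider the regime
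\begin{equation}\label{regime}
\lambda\to0,\qquad n\lambda\to a\in(0,\infty],\qquad\mbox{and we put }\ \nu=\frac1{2\pi a}.
\end{equation}
For fixed $L$, a finite $a$ means that $\sigma$ has the order of the usual bandwidth $n^{-1/(2s+1)}$.

\subsection{Linear estimators}

Let $\psi_Z(t)=n^{-1}\sum_je^{itZ_j}$. A \emph{filter} is a function $k\in\mathbb L_2(\R)$ with $k(-t)=\overline{k(t)}$. The associated linear estimator $\hat g_k$ is defined by $\hat g_k^*(t)=k(\sigma t)\psi_Z(t)$. This covers the deconvolution kernel estimators, with any working law. The projection estimator of Comte et al.~(2006, 2007), before truncation of its basis, corresponds to $k=\mathbf 1_{[-\ell,\ell]}/\ph_0$, where $\ph_0$ is the working law. By Parseval's formula,
\begin{equation}\label{linear}
\E\|\hat g_k-g\|^2\le B(k)\,\sigma^{2s}|g|_s^2+\frac{\|k\|^2}{2\pi n\sigma},\qquad
B(k)=\sup_{\ph\in\cE}\ \operatorname*{ess\,sup}_{t}\frac{|1-k(t)\ph(t)|^2}{|t|^{2s}}.
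\end{equation}
This bound is sharp. If $k$ is fixed, bounded, piecewise continuous and compactly supported, then under \eqref{regime}
\begin{equation}\label{linsharp}
\frac1{L\sigma^{2s}}\sup_{g,\ph}\E\|\hat g_k-g\|^2\longrightarrow B(k)+\nu\|k\|^2 .
\end{equation}

\subsection{Rate of convergence}

The order of the risk is easy to find. The upper bound below is in the spirit of Carroll and Hall~(2004) and Delaigle~(2008).

\begin{prop}\label{rates}
Fix $L$ and $\kappa>0$. Assume that $|\ph(t)-\ph'(t)|\le C|t|^\kappa$ for all $t$ and all $\ph,\ph'\in\cE$, and that one pair in $\cE$ satisfies $|\ph_1(t)-\ph_2(t)|\ge c|t|^\kappa$ near $0$, with $c>0$. Then, for all large $n$ and small $\sigma$,
$$R_n(\cE)\asymp n^{-2s/(2s+1)}+\sigma^{2\min(s,\kappa)} .$$
\end{prop}

Thus, for $s\le\kappa$, all working laws in $\cE$ give the optimal order with a suitable cut-off. Only the constants can decide between them.

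\subsection{The exact minimax risk}

A \emph{configuration} consists of laws $\ph_1,\dots,\ph_J$ in $\cE$, weights $\alpha_j\ge0$ with sum one, and an even continuous function $p\ge0$. We require that $p$ have compact support in $\{t\ne0:\ \ph_1(t)\cdots\ph_J(t)\ne0\}$ and that
$$\beta_j:=\int\frac{|t|^{2s}p(t)}{|\ph_j(t)|^2}\,dt\le1,\qquad j=1,\dots,J .$$
With $A=\sum_j\alpha_j/\ph_j$, we define
\begin{equation}\label{W}
W_1=\sum_j\alpha_j\int\Big|\frac1{\ph_j}-A\Big|^2p,\qquad
W_2=\int|A|^2\frac{\nu p}{\nu+p},\qquad
W_3=\sum_j\alpha_j\frac{1-\beta_j}{z(\ph_j)^{2s}},
\end{equation}
where $W_2=0$ if $\nu=0$. Let $V(\nu,\cE)$ be the supremum of $W_1+W_2+W_3$ over all configurations.

\begin{thm}\label{main}
Assume $(\mathbf A_1)$, $(\mathbf A_2^\varepsilon)$ and \eqref{regime}. If $a=\infty$ and some $\ph\in\cE$ has a real zero, assume also that $n\lambda^2\to0$. Then
$$\frac{R_n(\cE)}{L\sigma^{2s}}\longrightarrow V(\nu,\cE).$$
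\end{thm}

Up to scaling, $p$ stands for $|f_Z^*|^2$, where $f_Z$ is the density of the observations. The condition $\beta_j\le1$ says that $\ph_j$ explains $f_Z$ by a signal of the Sobolev ball. The term $W_1$ is the dispersion of these competing explanations, which no amount of data reduces. The term $W_2$ is the sampling error for the working law $1/A$, a \emph{harmonic mean} of the $\ph_j$'s. The term $W_3$ accounts for the oscillations of $g$ that the noise erases.

The estimator which attains the bound works in two steps. It first estimates $|f_Z^*|^2$. It then applies a filter which is nearly minimax over the pairs $(g,\ph)$ compatible with this estimate. Theorem~\ref{GL} shows that the first step cannot be avoided in general.

\begin{rem}
Some restriction is needed when $a=\infty$ and there are zeros. If the errors are known to be $\pm\sigma$, consistent estimation is possible (see Hall and Meister~(2007)). The ratio in Theorem~\ref{main} then tends to $0$ when $n$ grows fast enough, although $V(0,\cE)>0$.
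\end{rem}

\section{The choice of the working error law}

\subsection{Least favourable error laws}

Let $\ph_0\in\cE$ be real. For $0<\ell<z(\ph_0)$, set
$$k_\ell(t)=\frac{1-|t/\ell|^s}{\ph_0(t)}\,\mathbf 1_{|t|\le\ell},\qquad
N(\ell)=\frac1{2\pi}\int_{-\ell}^\ell\frac{|t|^s(\ell^s-|t|^s)}{\ph_0(t)^2}\,dt .$$
Since $\ph_0$ is Lipschitz, $N$ is an increasing bijection from $(0,z(\ph_0))$ onto $(0,\infty)$. For $N(\ell)=a$, the function $k_\ell$ is Pinsker's filter, which one would use if the errors were known to follow $\ph_0$.

\begin{prop}\label{free}
Assume \eqref{regime} with $a<\infty$, and let $N(\ell)=a$. Suppose that
\begin{equation}\label{cond}
|1-k_\ell(t)\ph(t)|\le|t/\ell|^s\qquad\mbox{for all }\ph\in\cE\mbox{ and }|t|\le\ell .
\end{equation}
Then $\hat g_{k_\ell}$ is asymptotically minimax, and
$$R_n(\cE)\sim R_n(\{\ph_0\})\sim L\sigma^{2s}\big(\ell^{-2s}+\nu\|k_\ell\|^2\big).$$
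\end{prop}

Suppose that the laws in $\cE$ are symmetric, and that on $[0,z(\ph_0))$ their characteristic functions have lower envelope $\ph_0$ and upper envelope $\bar\ph$. Then \eqref{cond} reduces to $\bar\ph-\ph_0\le|t/\ell|^s(\bar\ph+\ph_0)$, that is, to
\begin{equation}\label{lc}
\ell\le\ell_c:=\inf_{0<t<z(\ph_0)}t\,\rho(t)^{-1/s},\qquad\mbox{where }\ \rho=\frac{\bar\ph-\ph_0}{\bar\ph+\ph_0}.
\end{equation}
Table~\ref{tab} gives three examples. In the first two, \eqref{cond} holds for every finite $a$.

\begin{table}[ht]
\begin{tabular}{|l|l|c|}\hline
Class $\cE\subset\cV$ & Working law $\ph_0$ & \eqref{cond} holds for\\ \hline\hline
All laws & two-point, on $\pm1$ & $\ell<\pi/2=z(\ph_0)$\\ \hline
Symmetric unimodal & uniform on $[-\sqrt3,\sqrt3]$ & $\ell<\pi/\sqrt3=z(\ph_0)$\\ \hline
Gaussian scale mixtures & standard Gaussian & $\ell\le\inf_{t>0}t\coth(t^2/4)^{1/s}$\\ \hline
\end{tabular}
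\medskip
\caption{Least favourable error laws for $0<s\le2$.}\label{tab}
\end{table}

\subsection{Results when only the noise level is known}

The first line of Table~\ref{tab} includes asymmetric laws, so we must locate $\ph(t)$ in the complex plane.

\begin{lem}\label{disc}
For every $\ph\in\cV$ and $0<t<\pi$,
$$\Big|\ph(t)-\frac{\sin t}t\Big|\le\frac{\sin t}t-\cos t,$$
with equality for $\ph=\cos$.
\end{lem}

This strengthens the bound $|\ph(t)|\ge\cos t$ of Mandelstam and Tamm~(1945), whose differential inequality we use in the proof. To leading order as $t\to0$, it corresponds to the inequality $|e^{ix}-1-ix+x^2/6|\le x^2/3$ of Prawitz~(1991).

\begin{thm}\label{variance}
Let $\cE=\cV$ and $0<s\le2$, and set
$$P_n=\inf_{0<\ell<\pi/(2\sigma)}\Big\{\frac L{\ell^{2s}}+\frac1{2\pi n}\int_{-\ell}^\ell\frac{(1-|t/\ell|^s)^2}{\cos^2(\sigma t)}\,dt\Big\}.$$

\noindent{\bf 1)} For all $n$, $\sigma$, $L$ and $\ell<\pi/(2\sigma)$, the expression in braces bounds the risk of the estimator with Fourier transform $\mathbf 1_{|t|\le\ell}(1-|t/\ell|^s)\psi_Z(t)/\cos(\sigma t)$. Moreover,
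$$R_n(\cV)\sim P_n\qquad\mbox{whenever }n\to\infty\mbox{ and }\lambda\to0 .$$

\noindent{\bf 2)} Define $\tilde g$ by $\displaystyle\tilde g^*(t)=\frac{\sigma t}{\sin(\sigma t)}\,\psi_Z(t)\,\mathbf 1_{|t|\le\pi/(2\sigma)}$. For all $n$, $\sigma$, $g$ and $\ph\in\cV$,
\begin{equation}\label{finite}
\E\|\tilde g-g\|^2\le\Big(\frac{2\sigma}\pi\Big)^{2s}|g|_s^2+\frac{\ln2}{n\sigma}.
\end{equation}
If $\lambda\to0$ and $n\lambda\to\infty$, then $R_n(\cV)\sim L(2\sigma/\pi)^{2s}$, so that $\tilde g$ is asymptotically minimax.

The same statements hold for the class of centered laws with variance exactly one.
\end{thm}

The estimator $\tilde g$ depends neither on $s$ nor on $L$. It is the projection estimator with cut-off $\pi/(2\sigma)$ whose working errors are uniform on $[-\sigma,\sigma]$. Their variance is only $\sigma^2/3$.

\begin{rem}
The first constant in \eqref{finite} is optimal for each fixed $\sigma$. Suppose that some estimators have risk at most $C|g|_s^2+v_n$ for all $g$ and $\ph\in\cV$, with $v_n\to0$. Let $L\to0$ so slowly that $v_n+1/n=o(L)$. Part 2) then gives $C\ge(2\sigma/\pi)^{2s}$.
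\end{rem}

\begin{rem}
Take $s=2$ and $a=\infty$, and measure maximal risks in units of $L\sigma^4$ by means of \eqref{linsharp}. The minimax value is $16/\pi^4\approx0.164$. Ignoring the noise, with $k=\mathbf 1_{[-\ell,\ell]}$ and $\ell\ge\sqrt2$, gives $B(k)=1/4$. Now let $k=\mathbf 1_{[-\ell,\ell]}/\ph_0$, where $\ph_0$ has variance one. The centered law on the two points $2\pi/t$ and $-t/(2\pi)$ has variance one, and satisfies $\ph(t)=1-it^2/(2\pi)+o(t^2)$ as $t\to0$. Hence $B(k)\ge1/4+1/(4\pi^2)\approx0.275$. The robustness seen in simulations therefore relies on more than a well calibrated variance.
\end{rem}

\subsection{Results for Gaussian or Laplace errors}

Let $\ph_G(t)=e^{-t^2/2}$ and $\ph_\Lambda(t)=(1+t^2/2)^{-1}$. We have $\ph_G\le\ph_\Lambda$, and $\ph_\Lambda(t)-\ph_G(t)\sim t^4/8$ at $0$. Define $k_\ell$, $N$ and $\ell_c$ with $\ph_0=\ph_G$ and $\bar\ph=\ph_\Lambda$, and set
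$$\Delta=\sup_{t>0}\ t^{-2s}\big(1-\ph_G(t)/\ph_\Lambda(t)\big)^2 .$$

\begin{thm}\label{GL}
Let $\cE=\{\ph_G,\ph_\Lambda\}$ and $0<s<4$.

\noindent{\bf 1)} Assume \eqref{regime} with $a<\infty$. Pinsker's filter for Gaussian errors is asymptotically minimax if and only if $a\le N(\ell_c)$. In that case $R_n(\cE)\sim R_n(\{\ph_G\})$.

\noindent{\bf 2)} Assume \eqref{regime} with $a=\infty$, and divide all risks by $L\sigma^{2s}$. The minimax risk tends to $\Delta/4$. The minimax risk among linear estimators tends to $\ell_c^{-2s}$, which is strictly larger. The maximal risk of the filter $\mathbf 1_{[-\ell,\ell]}/\ph_\Lambda$, with $\ell^{-2s}\le\Delta$, tends to $\Delta$.

\noindent{\bf 3)} Fix $L$ and a small enough $\sigma$. Let $\hat g_n$ be any estimators which, under Gaussian errors, converge in probability in $\mathbb L_2$ for every density with compactly supported Fourier transform. Then there is $g\in\cS(s,L)$ such that, under Laplace errors,
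$$\liminf_{n\to\infty}\E\|\hat g_n-g\|^2\ge\frac c{\ln^2(1/\sigma)},\qquad c=c(s,L)>0 .$$
\end{thm}

The bound in 3) is to be compared with the minimax order $\sigma^{2s}$. It shows that the danger of the Gaussian choice, found by Meister~(2004) for kernel estimators, affects all consistent procedures.

\begin{rem}
For $s=2$, a numerical evaluation gives $\ell_c\approx3.0$ and $N(\ell_c)\approx3\times10^3$. For a standard Gaussian $g$, with $\sigma^2\le1/2$ and $n\le2500$ as in Comte et al.~(2007), we have $n|g|_2^2\sigma^5<100$. This lies well inside the range of part 1). The comparison is only indicative, since their estimator uses another kernel and a data-driven cut-off.
\end{rem}

\section{Concluding remarks}

Although $g$ is not identifiable, deconvolution with an uncertain error law has an exact minimax theory. In our examples with moderate $nL\sigma^{2s+1}$, one should act as if the errors followed the law of the class which damps low frequencies most. When only the variance is known, this remains true at all sample sizes, and $\pi/(2\sigma)$ is the highest useful frequency.

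The results have three limitations. The exact constants require $L\sigma^{2s+1}\to0$, although the upper bounds of Theorem~\ref{variance} are not asymptotic. When $s$ exceeds the exponent $\kappa$ of Proposition~\ref{rates}, we only obtain the order of the risk. Lastly, the estimators other than $\tilde g$ depend on $s$ and $L$, and that of Theorem~\ref{main} comes from a compactness argument. We do not provide an algorithm for it.

\appendix
\section{Proofs}

Dividing the data by $\sigma$ replaces $(\sigma,L)$ by $(1,\lambda)$ and multiplies all risks by $\sigma$. In Sections \ref{A1} to \ref{A3} we therefore take $\sigma=1$ and $L=\lambda$, and study $R_n(\cE)/\lambda$.

\subsection{Lower bound in Theorem \ref{main}}\label{A1}

If $a<\infty$ then $n\lambda^2\to0$, and if there are no zeros then $W_3=0$. So it suffices to prove the following statement, which does not use $(\mathbf A_2^\varepsilon)$.

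\begin{prop}\label{lower}
Assume \eqref{regime}. For every configuration, $\liminf R_n(\cE)/\lambda\ge W_1+W_2$. If $n\lambda^2\to0$, then $W_3$ can be added to the right-hand side.
\end{prop}

\begin{proof}
We fix a small $\eta>0$, then a large $M$, and let $n\to\infty$. The symbols $O$ and $o$ may depend on $\eta$ and $M$. We denote by $\epsilon$ any quantity that vanishes when $n\to\infty$, $M\to\infty$ and $\eta\to0$, in this order.

Let $Q_j$ be the law with transform $\ph_j$. Let $Q$ be the convolution of all the $Q_j$'s, and $Q_j'$ the convolution of all but $Q_j$. Put $\bar Q=\sum_j\alpha_jQ_j'$, $\Phi=Q^*$ and $q=(1-\eta)p/|\Phi|^2$. On the support of $p$ we have $(Q_j')^*=\Phi/\ph_j$ and $\bar Q^*=A\Phi$. The proof rests on the identity $(H*Q_j')*Q_j=H*Q$, whose right-hand side does not depend on $j$.

Choose a multiple $T$ of $M$ with $\lambda T\to0$ and $\lambda T\ge1/\ln(1/\lambda)$. If $n\lambda^2\to0$, we can and do require $n\lambda/T\to0$.

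\medskip\noindent{\bf 1) The prior.}
Let $u$ be smooth and supported in $(0,1)$, with $0\le u\le1$ and $\|u\|^2\ge1-\eta$. Define
$$\chi_{M,l,t,\vartheta}(x)=\sqrt{\frac2M}\ \frac1t\ \frac d{dx}\Big[u\Big(\frac xM-l\Big)\sin(tx+\vartheta)\Big].$$
This function $\chi$ has integral zero. Its Fourier transform at $\omega$ is $\omega\sqrt{M/2}/t$ times a sum of $u^*(M(\omega-t))$ and $u^*(M(\omega+t))$, with coefficients of modulus one. Let $t$ stay in a compact subset of $(0,\infty)$, and let $w$ be even, continuous and of polynomial growth. Since $u^*$ decreases rapidly, we have as $M\to\infty$, uniformly in $(l,t,\vartheta)$,
\begin{equation}\label{packet}
\frac1{2\pi}\int w|\chi^*|^2-w(t)\|u\|^2\to0,\qquad\int(|\omega|-t)^2|\chi^*(\omega)|^2d\omega\le\frac C{M^2}.
\end{equation}

Let $i=(l_i,t_i,\vartheta_i)$ range over the integers $0\le l_i<T/M$, the positive multiples $t_i$ of $2\pi/M$ with $q(t_i)>0$, and $\vartheta_i\in\{0,\pi/2\}$. There are $O(T)$ indices. Write $\chi_i=\chi_{M,l_i,t_i,\vartheta_i}$, and set
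$$\theta_i=\tau_i\xi_i,\qquad\tau_i^2=2\pi\lambda q(t_i)/T .$$
The $\xi_i$'s are i.i.d., with a smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\eta$. For even continuous $w$, the quantity $\lambda^{-1}\sum_i\tau_i^2w(t_i)$ is a Riemann sum which does not depend on $n$, and
\begin{equation}\label{riemann}
\lambda^{-1}\sum_i\tau_i^2w(t_i)\longrightarrow\int qw\qquad\mbox{as }M\to\infty.
\end{equation}

Let $h_1$ be a smooth compactly supported density with $h_1\ge1-\eta$ on $[-2c,1+2c]$, for some $c>0$. Set $h=T^{-1}h_1(\cdot/T)$, $z_j=z(\ph_j)$, and
$$H=h+\sum_i\theta_i\chi_i,\qquad\gamma_j=\big[(1-\eta)\lambda(1-\beta_j)z_j^{-2s}\big]^{1/2}\chi_{T,0,z_j,0}.$$
We take $\gamma_j=0$ if $z_j=\infty$, and for all $j$ when proving the first assertion. Draw independently the vector $\theta$, an index $j$ with probabilities $(\alpha_j)$, and a uniform sign $\varsigma$. The signal and the error law are
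$$g=H*Q_j'+\varsigma\gamma_j\qquad\mbox{and}\qquad Q_j .$$

\noindent{\bf 2) The prior concentrates on $\cS(s,\lambda)$.}
The functions $H-h$ and $\gamma_j$ are supported in $[0,T]$ and are uniformly $O(\sqrt{\lambda/T})=o(1/T)$. Hence $H$ is a density and, on $I=[-cT,(1+c)T]$,
\begin{equation}\label{flat}
\min(H,\ H*Q_j',\ H*Q)\ge(1-\eta-o(1))/T .
\end{equation}
So $g$ is a density for large $n$.

We have $|h*Q_j'|_s^2=O(T^{-2s-1})=o(\lambda)$. Given $(j,\varsigma)$, the quantity $|g-h*Q_j'|_s^2$ is a quadratic polynomial in $\theta$. By \eqref{packet} and \eqref{riemann}, for large $M$ and $n$ its mean is at most
$$\lambda\big[(1-\eta)\beta_j+(1-\eta)(1-\beta_j)+\eta/2\big]=\lambda(1-\eta/2).$$
The Gram matrix of the $\chi_i*Q_j'$ for $|\cdot|_s$ has operator norm $O(1)$. Indeed, convolution decreases $|\cdot|_s$, this seminorm is dominated by a Sobolev norm of integer order, and functions with different $l_i$ have disjoint supports. The quadratic part thus has variance $O(T\max\tau_i^4)$, and the linear part has variance $O(\lambda\max\tau_i^2)$. Both are $O(\lambda^2/T)$. Therefore $g\in\cS(s,\lambda)$ with probability tending to one.

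Since $\|h*Q_j'-h\|^2=O(T^{-3})$, all the $g$'s lie in an $\mathbb L_2$ ball with center $h$ and radius $O(\sqrt\lambda)$. After projection on this ball, any estimator has loss $O(\lambda)$. Hence $R_n(\cE)$ is at least the Bayes risk minus $o(\lambda)$.

\medskip\noindent{\bf 3) The term $\gamma_j$ is invisible.}
An observation has density $H*Q+\varsigma\gamma_j*Q_j$. Since $\ph_j(\pm z_j)=0$ and $\ph_j$ is $1$-Lipschitz, \eqref{packet} gives $\|\gamma_j*Q_j\|^2=O(\lambda/T^2)$. On $I$ we use \eqref{flat}. Outside $I$ we use Chebyshev's inequality, together with the Cauchy--Schwarz inequality
\begin{equation}\label{CS}
(v*P)^2/(w*P)\le(v^2/w)*P,
\end{equation}
valid for a probability $P$ and a function $w\ge0$ which is positive on the support of $v$. We obtain
$$\int\frac{(\gamma_j*Q_j)^2}{H*Q}\le O(T)\|\gamma_j*Q_j\|^2+O(T)\|\gamma_j\|^2\,Q_j(|x|>cT)=O(\lambda/T).$$
When some $\gamma_j$ is nonzero we have $n\lambda/T\to0$. The law of the sample is thus within $o(1)$, in total variation, of that of a sample from $H*Q$. At a cost $o(\lambda)$, we may assume that the data come from $H*Q$. The pair $(j,\varsigma)$ is then independent of $\theta$ and the data, so that
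$$\E\|\hat g-g\|^2=\sum_j\alpha_j\E\|H*(Q_j'-\bar Q)\|^2+\E\|\hat g-H*\bar Q\|^2+\sum_j\alpha_j\|\gamma_j\|^2 .$$
The first term is at least $\sum_{i,j}\alpha_j\tau_i^2\|\chi_i*(Q_j'-\bar Q)\|^2$, which is $\lambda(W_1+\epsilon)$ by \eqref{packet} and \eqref{riemann}. For the second assertion, the last term is $\lambda(W_3+\epsilon)$.

\medskip\noindent{\bf 4) The sampling error.}
It remains to bound the middle term when $\nu>0$. The functions
$$e_i(x)=\sqrt{2/M}\,\cos\big(t_ix+\vartheta_i-\arg\bar Q^*(t_i)\big)\,\mathbf 1_{[l_iM,(l_i+1)M]}(x)$$
are orthonormal. The coefficient $\langle H*\bar Q,e_i\rangle$ is affine in $\theta_i$, with slope $\langle\chi_i*\bar Q,e_i\rangle$. As $M\to\infty$, the window $u(\cdot/M-l_i)$ becomes insensitive to bounded translations, so this slope differs from $|\bar Q^*(t_i)|\int u$ by a uniformly vanishing amount. By \eqref{flat} on $I$ and \eqref{CS} outside $I$, the Fisher information on $\theta_i$ is
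$$n\int\frac{(\chi_i*Q)^2}{H*Q}\le nT\big(|\Phi(t_i)|^2+\epsilon\big).$$

We use the van Trees inequality (Gill and Levit~(1995)): for an affine function of a real parameter, with slope $b$, the Bayes quadratic risk is at least $b^2$ divided by the sum of the mean Fisher information of the model and that of the prior. We apply it to each $\theta_i$, conditionally on the others. With Bessel's inequality and \eqref{riemann}, this gives
$$\E\|\hat g-H*\bar Q\|^2\ge\sum_i\frac{\tau_i^2\,(|\bar Q^*(t_i)|^2+\epsilon)}{1+\eta+2\pi n\lambda\,q(t_i)(|\Phi(t_i)|^2+\epsilon)}=\lambda\Big(\int\frac{|A|^2p}{1+p/\nu}+\epsilon\Big).$$
The last integral is $W_2$.
\end{proof}

\subsection{Upper bound in Theorem \ref{main}}\label{A2}

Write $V=V(\nu,\cE)$, which we may assume finite.

\medskip\noindent{\bf 1) A compact limit problem.}
Let $\mathcal M$ be the set of even measures on $\R$ with mass at most one. It is compact for the vague topology, which is given by the distance
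$$d(m,m')=\sum_{l\ge1}2^{-l}\min\big(1,|m(u_l)-m'(u_l)|\big).$$
Here $(u_l)$ is a sequence of compactly supported functions, dense in $C_0(\R)$. The space $\cY=\cE\times\mathcal M$ is compact. For $y=(\ph,\mu)$ we put $m_y=|\ph|^2\mu$, and the map $y\mapsto m_y$ is continuous.

Fix $\ph_0\in\cE$. Let $\cK$ be the convex set of continuous, compactly supported filters which equal $1/\ph_0$ near $0$. For $k\in\cK$, set
$$r(k,y)=\int\frac{|1-k(t)\ph(t)|^2}{|t|^{2s}}\,\mu(dt)+\nu\|k\|^2,$$
the integrand being $0$ at $t=0$. By $(\mathbf A_2^\varepsilon)$, this integrand belongs to $C_0(\R)$ and depends continuously on $\ph$ for the uniform norm. So $r(k,\cdot)$ is continuous on $\cY$. We claim that for every $m$ in the range of $y\mapsto m_y$,
\begin{equation}\label{fibre}
\inf_{k\in\cK}\ \max_{y:\ m_y=m}r(k,y)\le V .
\end{equation}

\noindent{\bf 2) Proof of \eqref{fibre}.}
The minimax theorem of Ky Fan~(1953) allows us to exchange $\inf_k$ and $\max_\Pi$ for a real function which is convex in $k$, and affine and continuous in $\Pi$ on a compact convex set. It is therefore enough to show that $\inf_k\int r(k,y)\Pi(dy)\le V$ for each probability $\Pi$ on the compact set $\{y:m_y=m\}$.

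Let $p$ now denote the measure $|t|^{-2s}m$ on $\R\setminus\{0\}$. If $y=(\ph,\mu)$ satisfies $m_y=m$, then $p$ does not charge the zeros of $\ph$, and $\beta(\ph):=\int|t|^{2s}|\ph|^{-2}dp\le1$. The measure $\mu$ gives mass at most $1-\beta(\ph)$ to these zeros. Thus
$$r(k,y)\le\int|k-1/\ph|^2dp+\nu\|k\|^2+(1-\beta(\ph))\,z(\ph)^{-2s}.$$
By Fubini's theorem, $|\ph(t)|^{-2}$ is $\Pi$-integrable for $p$-almost all $t$. Put $A=\int\ph^{-1}d\Pi$, $\bar p=p+\nu\,dt$ and $w=dp/d\bar p$. Integrating in $\Pi$ and completing the square, we get
\begin{multline}\label{square}
\int r(k,y)\Pi(dy)\le\int|k-wA|^2d\bar p\\
+\Big[\iint\Big|\frac1\ph-A\Big|^2d\Pi\,dp+\int|A|^2(1-w)\,dp+\int\frac{1-\beta(\ph)}{z(\ph)^{2s}}\,d\Pi\Big].
\end{multline}
For $k\in\cK$, the first integral on the right is at most $\int r(k,y)\Pi(dy)$, hence finite. We may add to $k$ any continuous filter with compact support in $\R\setminus\{0\}$. Such filters are dense among the Hermitian functions of $\mathbb L_2(\bar p)$. So this integral has infimum zero.

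It remains to show that the bracket is at most $V$. Draw $\ph_1,\dots,\ph_J$ independently from $\Pi$, and replace $\Pi$ by their empirical measure, also in the definition of $A$. By the strong law of large numbers, Fubini's theorem and Fatou's lemma, the $\liminf$ of the new bracket as $J\to\infty$ is almost surely at least the old bracket. So we may assume that $\Pi$ has finite support. Then $p$ is carried by the open set $\{t\ne0:\ph_1(t)\cdots\ph_J(t)\ne0\}$. By monotone convergence, we may restrict it to a compact symmetric subset.

The middle term of the bracket equals $\int|A|^2\nu p'/(\nu+p')\,dt$, where $p'$ is the density of the absolutely continuous part of $p$. Convolve $p$ with a triangular kernel whose width tends to $0$. The first term and the $\beta(\ph_j)$'s converge, by weak convergence. The smoothed densities tend to $p'$ almost everywhere, so Fatou's lemma applies to the middle term. Multiplying by a factor tending to one restores the constraints $\beta_j\le1$. We have reached configurations with an arbitrarily small loss, which proves \eqref{fibre}.

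\medskip\noindent{\bf 3) The estimator.}
Fix $\eta>0$. For each $m$ in the range, \eqref{fibre} gives $k\in\cK$ such that $r(k,y)<V+\eta$ whenever $m_y=m$. The set $\{m_y:r(k,y)\ge V+\eta\}$ is compact and does not contain $m$. By compactness of the range, we obtain finitely many triples $(m_i,\delta_i,k_i)$ such that the balls $\{d(\cdot,m_i)<\delta_i\}$ cover the range, and
\begin{equation}\label{cover}
d(m_y,m_i)<3\delta_i\quad\Longrightarrow\quad r(k_i,y)<V+\eta .
\end{equation}
Define the signed measure
$$\hat m(dt)=\frac{|t|^{2s}}{2\pi\lambda}\Big(|\psi_Z(t)|^2-\frac1n\Big)dt .$$
Let $\hat\imath$ be the first index such that $d(\hat m,m_i)<2\delta_i$, with $\hat\imath=1$ if there is none. Our estimator is $\hat g_{k_{\hat\imath}}$.

\medskip\noindent{\bf 4) Its risk.}
All bounds below are uniform in $(g,\ph)$. The true parameter is $y=(\ph,\mu_g)$, where $\mu_g(dt)=|t|^{2s}|g^*(t)|^2dt/(2\pi\lambda)$. Since $|g^*|\le1$,
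\begin{equation}\label{small}
\|f_Z\|^2\le\|g\|^2\le\inf_{b>0}\,(b/\pi+\lambda b^{-2s})\longrightarrow0 .
\end{equation}
Put $\zeta=\psi_Z-f_Z^*$. Let $v\in\mathbb L_2(\R)$, and let $w$ be a fixed bounded real function, both supported in a fixed interval. Then
\begin{equation}\label{fluct}
\E\Big|\int v\zeta\Big|^2\le\frac{C\|v\|^2\|f_Z\|}n,\qquad{\rm Var}\Big(\int w|\zeta|^2\Big)\le C\Big(\frac{\|f_Z\|^2}{n^2}+\frac1{n^3}\Big).
\end{equation}
The first bound follows from $\E|v^*(Z_1)|^2\le\|v^*\|_\infty\|v^*\|\,\|f_Z\|$. For the second, expand $|\zeta|^2$ as a double sum over the sample. The diagonal terms are independent and bounded, and contribute $O(n^{-3})$. The others form a degenerate $U$-statistic, whose variance is at most $Cn^{-2}\E|w^*(Z_1-Z_2)|^2$. Finally, the density of $Z_1-Z_2$ is bounded by $\|f_Z\|^2$.

As $1/n=O(\lambda)$, both bounds in \eqref{fluct} are $o(\lambda^2)$ when $\|v\|^2=O(\lambda)$. We use this twice.

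First take $v=u_l|t|^{2s}\overline{f_Z^*}$ and $w=u_l|t|^{2s}$. Since $\E\hat m=(1-1/n)m_y$, we find that $d(\hat m,m_y)\to0$ in probability. By \eqref{cover}, $r(k_{\hat\imath},y)<V+\eta$ with probability tending to one.

Next take $v=k_i\overline{(k_i\ph-1)g^*}$ and $w=|k_i|^2$. We find that $\|\hat g_{k_i}-g\|^2/\lambda$ has variance $o(1)$. Its mean is at most $r(k_i,y)+o(1)$.

There are finitely many filters, and each $r(k_i,\cdot)$ is bounded. Hence
$$\lambda^{-1}\E\|\hat g_{k_{\hat\imath}}-g\|^2\le\E\,r(k_{\hat\imath},y)+o(1)\le V+\eta+o(1).$$
Since $\eta$ is arbitrary, Theorem~\ref{main} is proved.\hfill$\Box$

\subsection{Proofs of (\ref{linsharp}) and of Proposition \ref{free}}\label{A3}

Let $h_0$ be a density whose Fourier transform is supported in $[-1,1]$. For $t_0>0$ and $T=1/(\lambda\ln(1/\lambda))$, consider
\begin{equation}\label{test}
g(x)=T^{-1}h_0(x/T)\,(1+b\cos(t_0x)).
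\end{equation}
We have $|g|_s^2=o(\lambda)+(1+o(1))\,b^2t_0^{2s}\|h_0\|^2/(2T)$. We can thus choose $b\to0$ so that $|g|_s^2=\lambda$. Then $g$ is a density, and $\mu_g$ converges weakly to $(\delta_{t_0}+\delta_{-t_0})/2$.

If $k$ is continuous at $t_0$, the squared bias of $\hat g_k$ is at least $\lambda(|1-k(t_0)\ph(t_0)|^2t_0^{-2s}-o(1))$. The variance is $(2\pi n)^{-1}\int|k|^2(1-|f_Z^*|^2)$, which is $\lambda(\nu\|k\|^2+o(1))$ by \eqref{small}. With \eqref{linear}, this proves \eqref{linsharp}.

We turn to Proposition~\ref{free}. Condition \eqref{cond} gives $B(k_\ell)\le\ell^{-2s}$, and the upper bound follows from \eqref{linear}. For the lower bound, take the single law $\ph_0$ and $p=\nu(|\ell/t|^s-1)_+$. Put $w=|t/\ell|^s$. The equation $N(\ell)=a$ reads $\beta_1=1$, or equivalently $\nu\int_{-\ell}^\ell w(1-w)\ph_0^{-2}=\ell^{-2s}$. Therefore
$$W_2=\nu\int_{-\ell}^\ell\frac{1-w}{\ph_0^2}=\nu\int_{-\ell}^\ell\frac{w(1-w)+(1-w)^2}{\ph_0^2}=\ell^{-2s}+\nu\|k_\ell\|^2 .$$
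The function $p$ is an increasing limit of functions allowed in a configuration. Proposition~\ref{lower}, applied to the class $\{\ph_0\}$, concludes the proof.\hfill$\Box$

\subsection{Proof of Proposition \ref{rates}}

Take any $\ph_0\in\cE$. We have $|\ph_0|\ge1/2$ on $[-1,1]$. Let $\ell=\min(1/\sigma,n^{1/(2s+1)})$, and consider the estimator with transform $\mathbf 1_{|t|\le\ell}\,\psi_Z(t)/\ph_0(\sigma t)$. With $s'=\min(s,\kappa)$, its risk is at most $C\sigma^{2s'}|g|_{s'}^2+L\ell^{-2s}+C\ell/n$. Since $|g|_{s'}^2\le1+L$, this is the upper bound.

Noise can be simulated, so $R_n(\cE)$ is at least the minimax risk $R_n^0$ without noise. The latter does not depend on $\sigma$. We compute it by Proposition~\ref{free}, with $\ph_0=1$ and the scale $\sigma'=(nL)^{-1/(2s+1)}$. For a constant $\ell_1$ depending only on $s$, and $\ell=\ell_1/\sigma'$, this gives
\begin{equation}\label{nonoise}
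R_n^0\sim\frac L{\ell^{2s}}+\frac1{2\pi n}\int_{-\ell}^\ell(1-|t/\ell|^s)^2dt .
\end{equation}
Here $L$ may depend on $n$. For fixed $L$, the order is $n^{-2s/(2s+1)}$.

Now dilate $h_0$ so that $|h_0|_s^2\le L/2$. Choose $t_0>0$ with $\ph_1(t_0)\ne\ph_2(t_0)$, and let $h(x)=h_0(x)(1+b\sigma^s\cos(t_0x/\sigma))$. For a small constant $b$ and small $\sigma$, we have $h\in\cS(s,L)$. Define $g_1^*=h^*\ph_2(\sigma\cdot)$ and $g_2^*=h^*\ph_1(\sigma\cdot)$. The pairs $(g_1,\ph_1)$ and $(g_2,\ph_2)$ give the same law to the data. Hence $R_n(\cE)\ge\|g_1-g_2\|^2/4\ge c(\sigma^{2\kappa}+\sigma^{2s})$.\hfill$\Box$

\subsection{Proof of Lemma \ref{disc}}

By scaling and continuity, we may assume that the variance $v$ is less than one. Since $\varepsilon$ is centered, the Cauchy--Schwarz inequality gives
$$|\ph'(t)|=\big|\E[\varepsilon(e^{it\varepsilon}-\ph(t))]\big|\le(1-|\ph(t)|^2)^{1/2}.$$
On $(0,\pi)$, set $U=\sin t-t\cos t>0$, $S=|t\ph-\sin t|$, and
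$$G=\frac{S^2-U^2}t=t|\ph|^2-2\sin t\,{\rm Re}\,\ph+\sin2t-t\cos^2t .$$
We must show that $G\le0$. Direct computation gives
\begin{align*}
G'&=2\,{\rm Re}\big[(t\overline\ph-\sin t)\ph'\big]+|\ph-\cos t|^2-2U\sin t,\\
G\cot t&=|\ph-\cos t|^2+\frac U{\sin t}(1-|\ph|^2)-U\sin t .
\end{align*}
The first term of $G'$ is at most
$$2S(1-|\ph|^2)^{1/2}\le\frac{\sin t}US^2+\frac U{\sin t}(1-|\ph|^2).$$
It follows that
$$G'\le G\cot t+\frac{\sin t}U(S^2-U^2)=\Big(\cot t+\frac{t\sin t}U\Big)G .$$
As $t\to0$, we have $S=|1/6-v/2|t^3+o(t^3)$ and $U\sim t^3/3$. Since $0\le v<1$, $G$ is negative for small $t>0$. By Gronwall's lemma it stays negative on $(0,\pi)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{variance} and of Table \ref{tab}}

\noindent{\bf 1) Upper bounds.}
Let $0<t<\pi/2$. Lemma~\ref{disc} says that $|1-k\ph(t)|\le1-k\cos t$ for $k=t/\sin t$. This also holds for $k=0$. By convexity,
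\begin{equation}\label{gain}
|1-k\ph(t)|\le1-k\cos t\qquad\mbox{for }0\le k\le t/\sin t\mbox{ and }\ph\in\cV .
\end{equation}
The function $(1-t\cot t)/t^2=\sum_{j\ge1}2/(j^2\pi^2-t^2)$ increases, and equals $4/\pi^2$ at $\pi/2$. Thus
$$1-t\cot t\le(2t/\pi)^2\le(2t/\pi)^s .$$
For $\ph_0=\cos$ and $\ell<\pi/2$, this shows that $k_\ell(t)\le t/\sin t$. So \eqref{gain} yields \eqref{cond}, and \eqref{linear} yields the risk bound in part 1). In particular $R_n(\cV)\le P_n$.

For $k=\mathbf 1_{|t|\le\pi/2}\,t/\sin t$, the same inequalities give $B(k)\le(2/\pi)^{2s}$. Since $\int_0^{\pi/2}(t/\sin t)^2dt=\pi\ln2$, we obtain \eqref{finite}.

\medskip\noindent{\bf 2) Lower bounds.}
Passing to subsequences, we may assume that $n\lambda\to a\in[0,\infty]$.

\smallskip\noindent{\bf a) Case $0<a<\infty$.} Proposition~\ref{free} with $\ph_0=\cos$ gives $R_n(\cV)\ge(1-o(1))P_n$.

\smallskip\noindent{\bf b) Case $a=0$.} The cut-off $\ell$ of \eqref{nonoise} satisfies $\sigma\ell\to0$. Hence $P_n\le(1+o(1))R_n^0$, and $R_n^0\le R_n(\cV)$.

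\smallskip\noindent{\bf c) Case $a=\infty$.} Here $P_n\sim L(2\sigma/\pi)^{2s}$. Take $t_0$ slightly larger than $\pi/2$. Let $\ph_1=\cos$ and $\ph_2=(1-b)\cos+\,b\,\ph_G$, where $b\in(0,1)$ is such that $\ph_2(t_0)=-\ph_1(t_0)\ne0$. Take equal weights, so that $A(t_0)=0$. Let $p$ concentrate near $\pm t_0$, with $\max(\beta_1,\beta_2)=1$. Then $W_1\to t_0^{-2s}$. We apply Proposition~\ref{lower} and let $t_0\downarrow\pi/2$.

\smallskip
These three bounds remain valid when only laws of variance one are allowed. The theorem is proved.

\medskip\noindent{\bf 3) The last two lines of Table \ref{tab}.}
In both classes $\bar\ph=1$. For Gaussian scale mixtures, Jensen's inequality gives $\ph\ge\ph_G$, so that $\rho(t)=\tanh(t^2/4)$.

By Khinchin's theorem, a symmetric unimodal law in $\cV$ is a mixture of uniform laws on intervals $[-Y,Y]$, with $\E Y^2\le3$. Thus $\ph(t)=\E F(t^2Y^2)$, where $F(x)=\sin\sqrt x/\sqrt x=\int_0^1\cos(v\sqrt x)dv$. The function $F$ is convex and decreasing on $[0,\pi^2]$. The inequality of Redheffer~(1969) states that $F(x)\ge(\pi^2-x)/(\pi^2+x)$ for all $x\ge0$. In particular, for $x\ge\pi^2$, $F$ lies above its tangent $(\pi^2-x)/(2\pi^2)$ at $\pi^2$. So $F$ has a convex decreasing minorant which agrees with it on $[0,\pi^2]$. Jensen's inequality gives $\ph(t)\ge F(3t^2)=\ph_0(t)$ for $0\le t\le\pi/\sqrt3$. Redheffer's inequality also gives $\rho(t)\le3t^2/\pi^2$, whence $\ell_c=\pi/\sqrt3$ for $s\le2$.\hfill$\Box$

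\subsection{Proof of Theorem \ref{GL}}

\noindent{\bf 1)} Let $N(\ell)=a$. If $\ell\le\ell_c$, we apply Proposition~\ref{free} and \eqref{lc}. If $\ell>\ell_c$, then $B(k_\ell)={\ell'}^{-2s}$ for some $0<\ell'<\ell$. For both error laws,
$$1-k_{\ell'}\ph\le1-k_{\ell'}\ph_G\le|t/\ell'|^s,\qquad k_{\ell'}\ph-1\le k_\ell\ph-1\le|t/\ell'|^s .$$
So $B(k_{\ell'})\le B(k_\ell)$, while $\|k_{\ell'}\|<\|k_\ell\|$. By \eqref{linsharp}, $k_\ell$ is not asymptotically minimax.

\medskip\noindent{\bf 2)} Theorem~\ref{main} applies, with $W_2=W_3=0$. If $\alpha$ is the weight of $\ph_G$, then
$$W_1=\alpha(1-\alpha)\int\Big(1-\frac{\ph_G}{\ph_\Lambda}\Big)^2\frac p{\ph_G^2}\le\frac\Delta4 .$$
The constraint on $p$ for $\ph_G$ implies the one for $\ph_\Lambda$. The value $\Delta/4$ is therefore approached with $\alpha=1/2$ and $p$ concentrated near $\pm t$, where $t$ attains the supremum defining $\Delta$. So $V(0,\cE)=\Delta/4$.

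The filter $2\,\mathbf 1_{[-\ell_c,\ell_c]}/(\ph_G+\ph_\Lambda)$ has $B\le\ell_c^{-2s}$. Conversely, fix $t_0>0$ and put $\alpha=\ph_\Lambda(t_0)/(\ph_G(t_0)+\ph_\Lambda(t_0))$. For every complex number $k$,
$$\alpha|1-k\ph_G|^2+(1-\alpha)|1-k\ph_\Lambda|^2\ge1-\frac{(\alpha\ph_G+(1-\alpha)\ph_\Lambda)^2}{\alpha\ph_G^2+(1-\alpha)\ph_\Lambda^2}.$$
The right-hand side is continuous in $t$ and equals $\rho(t_0)^2$ at $t_0$. At the densities \eqref{test}, any sequence of filters thus has, under one of the two laws, a normalized squared bias at least $\rho(t_0)^2t_0^{-2s}-o(1)$. The supremum over $t_0$ is $\ell_c^{-2s}$. It exceeds $\Delta/4$, because $\rho>(1-\ph_G/\ph_\Lambda)/2$ for $t>0$ and the supremum defining $\Delta$ is attained. The last assertion follows from \eqref{linsharp}.

\medskip\noindent{\bf 3)} Let $h_0$ be as above, with $|h_0|_s^2\le L/2$. Set
$$\omega=1+\sigma^{-1}\sqrt{(2s+1)\ln(1/\sigma)},\qquad h(x)=h_0(x)(1+\cos\omega x).$$
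Define two densities by $g^*=h^*\ph_G(\sigma\cdot)$ and $g_1^*=h^*\ph_\Lambda(\sigma\cdot)$. For small $\sigma$,
$$|g|_s^2\le L/2+C(\omega+1)^{2s}\sigma^{2s+1}\le L .$$
The data have the same law under $(g,\ph_\Lambda)$ and under $(g_1,\ph_G)$, and $g_1^*$ has compact support. So $\hat g_n\to g_1$ in probability under $(g,\ph_\Lambda)$, and the $\liminf$ of the risk is at least
$$\|g_1-g\|^2\ge c\min_{|t-\omega|\le1}\big(\ph_\Lambda(\sigma t)-\ph_G(\sigma t)\big)^2\ge\frac{c'}{\ln^2(1/\sigma)}.$$
This ends the proof.\hfill$\Box$

\end{document}
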